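# When Does Regression Suffice? A Characterization of Oracle-Efficient Decision Making with Rich Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Which supervised learning oracle is enough to solve a given interactive problem? This question has been studied one model at a time, chiefly for Block MDPs. We answer it for black-box reductions to regression, in every episodic problem whose rich observations encode symbols from a finite alphabet. The latent dynamics are arbitrary.

First, we prove a lifting theorem. A problem reduces in polynomial time to *$k$-context regression* if and only if an associated finite-alphabet problem, with no oracle and no concept class, is solvable in polynomial time. Second, we give a complexity measure, analogous to the Decision-Estimation Coefficient, that determines the number of episodes and oracle queries needed, up to a polynomial and a log-covering number. Third, we draw consequences:

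- One polynomial-time algorithm solves every Block MDP that any efficient reduction to one-context regression can solve.
- Learning $m$-step revealing POMDPs takes exactly $m+1$ contexts, so the hierarchy of oracles is infinite.
- Resets cannot replace the second context unless their number grows with the oracle's sample complexity.

## 1 Introduction

Reinforcement learning (RL) algorithms cope with high-dimensional observations by calling a supervised learner. The strength of that learner is an assumption, so one would like to know how weak it can be.

Rohatgi and Foster [RF25] studied this question for reward-free exploration in Block MDPs. They showed that regression on pairs of observations is a minimal oracle under episodic access, and that regression on single observations suffices with resets. Earlier, Golowich, Moitra and Rohatgi [GMR24a] had shown that single observations do not suffice under episodic access.

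These results concern one model class. The statistical theory is far more general: the Decision-Estimation Coefficient (DEC) gives upper and lower bounds for arbitrary classes [FKQR21, FGH23]. The closing question of [RF25] is whether computational tractability has a theory of this kind. Even within Block MDPs, [GMR24a, §1.4] asks for the largest family on which ordinary regression suffices. Both lead to the following question.

> *Given an interactive problem and a regression oracle, what determines whether the oracle is enough?*

### 1.1 Background: Rich Observations and Regression Oracles

We keep the observation model of Block MDPs [DKJ+19] and drop all assumptions on the dynamics. A latent process produces a *symbol* $s_h$ at each step. The agent sees a random observation $x_h$ with $\phi(x_h)=s_h$, for an unknown $\phi$ in a concept class $\Phi$. The process may have hidden state and unbounded memory. This covers POMDPs, mixtures of MDPs, non-Markovian rewards and structured contextual bandits.

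The oracle is *$k$-context regression*: learn to predict a label whose mean depends only on $\phi(x_1),\dots,\phi(x_k)$. For $k=1,2$ these are the oracles of [RF25]. They may be improper, and they need to work only on well-specified i.i.d. data.

### 1.2 Contributions

**A lifting theorem (Section 3).** A *blind learner* sees the symbols through an unknown lossy channel. It must either find a near-optimal policy, or list experiments in which some $k$ symbols expose the loss. We show that efficient reductions to $k$-context regression exist exactly when efficient blind learners do. Both directions preserve running time up to a polynomial.

**A complexity measure for oracle-efficient learning (Section 4).** We define the *$k$-context dimension* of a latent class. It has a decision term and an estimation term, as the DEC does, and a third term for decoding. It bounds the query cost of reductions from above and below.

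**An instance-optimal algorithm for one-context regression (Section 5).** We identify the Block MDPs on which one-context regression suffices, and solve them all with one algorithm. Its time is polynomial in the cost of the best reduction, even one that knows the latent MDP and has unlimited computation. This answers the question of [GMR24a] for black-box reductions.

**An infinite hierarchy of oracles (Section 6).** For every $m$, regression on $m+1$ contexts suffices for $m$-step revealing POMDPs, while regression on $m$ contexts requires exponential cost. We also limit what a fixed budget of resets can achieve.

Our lower bounds concern reductions that work for every concept class, as the algorithms of [RF25] do. They do not give hardness for an explicit class. The upper bounds in Sections 4 and 6 count episodes and oracle queries, and their finite-alphabet computation may be expensive. Low-Rank MDPs are outside our model.

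## 2 Preliminaries

### 2.1 Latent Models and Rich Observations

Fix finite sets of symbols $\mathcal S$, visible outputs $\mathcal Y$ and actions $\mathcal A$, of sizes $S\ge2$, $Y$ and $A$. A *latent model* $M$ generates an episode
$$(y_1,s_1),\,a_1,\,\dots,\,a_{H-1},\,(y_H,s_H)$$
and then a payoff bit. The law of each output, and of the payoff, may depend on the entire episode so far. Episodes start afresh. Let $V^\star(M)$ be the largest expected payoff of a history-dependent policy that sees the pairs $(y_h,s_h)$. A policy is *$\epsilon$-optimal* if its expected payoff is at least $V^\star(M)-\epsilon$.

A *rich instance* consists of $M$, a decoder $\phi\in\Phi\subseteq(\mathcal X\to\mathcal S)$, and emission laws $\mathbb O(\cdot\mid s)$ supported on $\phi^{-1}(s)$. The agent sees $y_h$ and an independent draw $x_h\sim\mathbb O(\cdot\mid s_h)$. For step-dependent emissions, write $h$ into both the symbol and the observation, and split regression data by these tags.

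The goal is to output a list of policies containing an $\epsilon$-optimal one. If the payoff can be estimated from the visible outputs, a good policy can then be selected by sampling. The unobserved payoffs $\mathbb 1[s_h=s]$ give the policy covers of reward-free RL.

### 2.2 Oracles and Reductions

**Definition 2.1 ($k$-context regression).** Consider i.i.d. rows $(x_1,\dots,x_k,b)$ with $b\in\{0,1\}$ and $\mathbb E[b\mid x]=f(\phi(x_1),\dots,\phi(x_k))$, where $\phi\in\Phi$. Given their symbols, the $x_i$ are independent, and each has a law depending only on $i$ and its own symbol. An *$N_{\rm reg}$-efficient oracle*, given at least $N_{\rm reg}(\epsilon,\delta)$ such rows, returns with probability $1-\delta$ a predictor within mean squared error $\epsilon$ of $\mathbb E[b\mid x]$.

**Definition 2.2 (Reduction).** A *reduction* interacts with a rich instance and knows $N_{\rm reg}$. It may call the oracle on arbitrary datasets and evaluate the returned predictors, but has no other access to $\Phi$. Its output policies may also evaluate predictors. It *solves* $(\mathcal M,\epsilon)$ if it lists an $\epsilon$-optimal policy with probability at least $2/3$, for every $\mathcal X$, $\Phi$, oracle, and rich instance with $M\in\mathcal M$.

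The *query cost* of an algorithm counts episodes, rows sent to the oracle, predictor evaluations and listed items. The *time cost* also counts all other computation. In both cases, one run of any listed item must obey the same bound. A reduction is *$(B,p)$-efficient* if its cost is at most
$$\big(B\cdot N_{\rm reg}(1/B,1/B)\big)^p.$$
Throughout, $k\le H$ and $p$ are constants, on which the degree of $\mathrm{poly}(\cdot)$ may depend.

### 2.3 Blind Learners

A *channel* is a map $W:\mathcal S\to\Delta(\mathcal C)$, where $\mathcal C=[S]$ is a set of *cells*. In the *blurred model* $(M,W)$, the agent sees $y_h$ and an independent draw $c_h\sim W(\cdot\mid s_h)$. Its policies are called *blind*. They are still compared with $V^\star(M)$.

A *completion* is a map $q:\mathcal C\to\Delta(\mathcal S)$. It expresses the hypothesis that the channel discards only noise, so that each $s_h$ behaves like a fresh draw from $q(\cdot\mid c_h)$.

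**Definition 2.3 (Probe).** A *$k$-probe* $\mathsf P$ is a set $I$ of at most $k$ steps, together with a randomized procedure that plays one or more blurred episodes and then accepts or rejects. Its *signal* on $\theta=(M,W,q)$ is
$$\mathrm{sig}(\mathsf P;\theta)=\sum_{\sigma\in\mathcal S^I}\Big|\,\mathbb E\Big[\mathbb 1[\text{accept}]\Big(\mathbb 1[s_I=\sigma]-\prod_{h\in I}q(\sigma_h\mid c_h)\Big)\Big]\Big|,$$
where $s_h$ and $c_h$ come from the first episode.

The signal is at most $2$, and enlarging $I$ cannot decrease it. Replacing $q$ by $q'$ changes it by at most $k\max_c\|q(\cdot\mid c)-q'(\cdot\mid c)\|_1$. Changing the underlying law by $\eta$ in total variation (TV) changes it by at most $4\eta$.

**Definition 2.4 (Blind learner).** A *$k$-blind learner* of cost $B$ for $(\mathcal M,\epsilon)$ interacts with a blurred model at cost at most $B$, and lists blind policies and $k$-probes. For every $M\in\mathcal M$ and every channel $W$, with probability at least $2/3$, one of the following holds:

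1. some listed policy is $\epsilon$-optimal; or
2. for every completion $q$, some listed probe has signal greater than $1/B$ on $(M,W,q)$.

The learner never sees a symbol and need not know which case holds.

## 3 A Lifting Theorem for Regression Oracles

Both theorems below hold for query cost and for time cost.

### 3.1 Sufficiency: From Blind Learners to Reductions

**Theorem 3.1.** *If $(\mathcal M,\epsilon)$ has a $k$-blind learner of cost $B$, then it is solved by a $(\mathrm{poly}(B,H,S),1)$-efficient reduction to $k$-context regression.*

**Proof overview.** Any learned decoder, however inaccurate, induces a channel. We run the blind learner through that channel, turn its probes into regression data, and retrain the decoder. To keep the data well specified, we feed the probe fixed cells at its $k$ designated steps. Either a new pair of symbols becomes distinguishable, or one completion explains all the probes and the learner must have found a good policy. See Appendix B.

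### 3.2 Necessity: From Reductions to Blind Learners

**Theorem 3.2.** *If $(\mathcal M,\epsilon)$ is solved by a $(B,p)$-efficient reduction to $k$-context regression, then $(\mathcal M,2\epsilon)$ has a $k$-blind learner of cost $\mathrm{poly}(B,H,S,1/\epsilon)$.*

**Proof overview.** We build a valid oracle that uses the symbols only when memorizing frequent observations is not enough. Until that happens, a blind learner can simulate the reduction. The difficulty is that queries can be adaptive, reuse observations and mix episodes. A moment argument shows that any reduction which forces the oracle to use the symbols yields a probe with noticeable signal. That probe is a continuation of the reduction itself. See Appendix C.

## 4 A Complexity Measure for Oracle-Efficient Learning

Let $\nu$ be a finitely supported prior on triples $\theta=(M,W,q)$ with $M\in\mathcal M$. Write $P^\pi_\theta$ for the law of a blurred episode under a blind policy $\pi$, and let $P^\pi_\nu=\mathbb E_\nu P^\pi_\theta$.

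**Definition 4.1.** The *$k$-context dimension* is $\mathfrak d_k(\mathcal M,\epsilon)=\sup_\nu 1/\mathrm{adv}(\nu)$, where
$$\mathrm{adv}(\nu)=\underbrace{\sup_\pi\Pr_\nu[\pi\text{ is }\epsilon\text{-optimal}]}_{\text{decision}}+\underbrace{\sup_\pi\mathbb E_\nu\mathrm{TV}(P^\pi_\theta,P^\pi_\nu)}_{\text{estimation}}+\underbrace{\sup_{\mathsf P}\mathbb E_\nu\,\mathrm{sig}(\mathsf P;\theta)}_{\text{decoding}}.$$
Here $\pi$ ranges over blind policies and $\mathsf P$ over $k$-probes that play one episode.

Let $\mathcal N(\mathcal M,\eta)$ be the size of a smallest subset of $\mathcal M$ that approximates every member to within $\eta$. The distance is TV on the latent episode and payoff, maximized over policies.

**Theorem 4.2.** *Let $\mathfrak d=\mathfrak d_k(\mathcal M,\epsilon)$ and $\eta=\min(\epsilon,1/\mathfrak d)/200$. For reductions to $k$-context regression, measured in query cost:*

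1. *Some $(B,1)$-efficient reduction solves $(\mathcal M,2\epsilon)$, with $B=\mathrm{poly}(\mathfrak d,H,S,1/\epsilon,\log\mathcal N(\mathcal M,\eta))$.*
2. *If a $(B,p)$-efficient reduction solves $(\mathcal M,\epsilon/2)$, then $\mathfrak d\le\mathrm{poly}(B,H,S,1/\epsilon)$.*

**Proof overview.** By Section 3, we need only study blind learners. Applying the definition to the uniform prior on the surviving hypotheses gives an elimination algorithm. Conversely, if $\mathrm{adv}(\nu)$ is small, the learner's output is nearly independent of $\theta\sim\nu$, and it fails. See Appendix D.

## 5 An Instance-Optimal Algorithm for One-Context Regression

In this section $M$ is an MDP with state $(y_h,s_h)$. The outputs $y_h\in\{0,1\}$ are rewards, and the mean payoff is their average. Its rich instances are Block MDPs. Define the *margin*
$$\mathrm{mar}(M,\epsilon)=\inf_{W,q}\ \sup_{\mathsf P}\ \mathrm{sig}(\mathsf P;M,W,q).$$
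Here $W$ ranges over channels under which no blind policy is $\epsilon$-optimal, and $\mathsf P$ over one-episode $1$-probes. A large margin means that every harmful way of blurring the states leaves some single state correlated with what remains visible.

**Theorem 5.1.**

1. *There is one reduction to one-context regression that, given $\tau$ and $\epsilon$, finds a $2\epsilon$-optimal policy for every $M$ with $\mathrm{mar}(M,\epsilon)\ge\tau$. It is $(\mathrm{poly}(H,S,A,1/\tau,1/\epsilon),1)$-efficient in time.*
2. *If a reduction to one-context regression solves $(\{M\},\epsilon/2)$ and is $(B,p)$-efficient in query cost, then $\mathrm{mar}(M,\epsilon)\ge1/\mathrm{poly}(B,H,S,1/\epsilon)$.*

**Proof overview.** We explore the blurred model as if it were a tabular MDP, and probe both ends of every transition found. If these polynomially many probes have small signal, then the blurred model is nearly Markov and *every* one-episode probe has small signal. See Appendix E.

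## 6 An Infinite Hierarchy of Oracles

A POMDP has a hidden Markov state $z_h\in[d]$, which emits $o_h=(y_h,s_h)$. We take the mean payoff to be a fixed function of $y_{1:H}$. Let $K_h$ be the linear map sending a law of $z_h$ to the laws of $o_{h:h+m-1}$ under all $A^{m-1}$ action sequences, stacked into one vector.

For $\gamma\le1$, call the POMDP *$(m,\gamma)$-revealing* if $\|K_hv\|_1\ge\gamma\|v\|_1$ for all $v\in\mathbb R^d$ and $h\le H-m+1$. The $m$-step $\alpha$-weakly revealing condition of [LCSJ22] implies this with $\gamma=\alpha/\sqrt d$.

**Theorem 6.1.** *Fix $m\ge1$ and let $H\ge m+2$.*

1. *The class of $(m,\gamma)$-revealing POMDPs has $\mathfrak d_{m+1}=O\big(d^3H^2A^mY^{m+1}/(\gamma\epsilon)\big)$. It therefore reduces to $(m+1)$-context regression with polynomial query cost.*
2. *Some $(m,1/3)$-revealing POMDP $M$ with $d\le4^m$ and $A=Y=2$ has $\mathfrak d_m(\{M\},1/4)\ge2^{H-1}$. Every $(B,p)$-efficient reduction to $m$-context regression that solves $(\{M\},1/8)$ has $B\ge2^{\Omega(H)}$.*

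Other access models can be encoded in the latent dynamics. A *session of length $Q$* starts from a fresh initial observation and samples $Q$ transitions. Each transition may start from any observation seen in that session.

**Corollary 6.2.** *There is a horizon-$H$ MDP with the following property. If a $(B,p)$-efficient reduction to one-context regression finds a $1/8$-optimal policy using sessions of length $Q\ge H$, where $Q$ does not depend on the oracle, then $BQ\ge2^{\Omega(H)}$.*

The reset algorithm of [RF25] revisits observations a number of times that grows with $N_{\rm reg}$. Corollary 6.2 shows that no fixed polynomial session length can replace this. Both results are proved in Appendix F.

## 7 Discussion and Future Work

**Beyond decodable observations?** We use that observations are independent given their symbols. This fails in Low-Rank MDPs and under exogenous noise, where a different notion of channel would be needed.

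**Explicit hard classes?** Theorem 3.2 uses a random decoder. It is open whether every level of the hierarchy can be realized by an efficiently computable class under a standard assumption.

**Faster blind learners for POMDPs?** By Theorem 3.1, improving the running time in Theorem 6.1 is now a finite-alphabet question.

## Appendix A. Additional Related Work

**Algorithms for rich observations.** Our decoder extends the contrastive clustering of [MHKL20, RF25] from transitions to arbitrary probes. The outer loop follows the iterative discovery method of [GMR24b, RF25]. The closest general reductions are those of [AFJ+24]. They allow large latent MDPs, but use hindsight access to latent states or a self-prediction oracle.

**Oracle lower bounds.** The closest result is [GMR24a], which argues that a reduction cannot pose an informative regression query when all open-loop policies induce the same state marginals. Our $m=1$ example uses this principle. Theorem 3.2 extends it to an exact criterion for all latent classes and all $k$. The partition in its proof adapts the density-restoring partitions of [GPW17].

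**Complexity measures.** Definition 4.1 draws on the DEC [FKQR21, FGH23], the statistical query dimension [Fel17], and their combination in [CR25]. A measure for offline-oracle contextual bandits appears in [QZ26]. These works do not compare regression oracles for an unknown decoder.

**Partial observability.** Tabular revealing POMDPs are statistically tractable [LCSJ22], and observable ones are learnable in quasi-polynomial time [GMR22]. Rich observations are treated through value-function classes in [EJKM22, USL+22]. Lemma F.1 is a version of the observable-operator telescoping used in [LCSJ22].

## Appendix B. Proof of Theorem 3.1

### B.1 Learning a Decoder

A *source* is a procedure returning $(x_1,\dots,x_k,b)$ such that, given their symbols and the bit $b$, the $x_i$ are independent emissions. Its *tensor* is $u(\sigma)=\Pr[\text{symbols}=\sigma,\ b=1]$. A *fiber* is a vector on $\mathcal S$ obtained by fixing all but one coordinate of $u$. We write $|u|$ for total mass.

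A pool of sources *splits* a pair of symbols $s,s'$ if two of its fibers satisfy
$$|v(s)v'(s')-v(s')v'(s)|\ge\mu.$$

**Lemma B.1.** *Given $J$ sources, one can learn $\psi:\mathcal X\to\mathcal C$ such that, with probability $1-\delta$, the channel $W(c\mid s)=\mathbb O(\psi^{-1}(c)\mid s)$ satisfies*
$$\sum_cW(c\mid s)W(c\mid s')\le\mu\quad\text{for every split pair.}$$
*This takes $B'N_{\rm reg}(1/B',1/B')$ source calls and operations, where $B'=\mathrm{poly}(J,S,1/\mu,1/\delta)$. Evaluating $\psi$ takes $B'$ operations.*

**Proof.** If $J=0$, take $\psi$ constant. Otherwise let $\rho$ be the symbol law of a random coordinate of a random source. We can sample observations with this symbol law. Put $K=kJ$ and $\alpha=\mu/K$, and call $s$ *heavy* if $\rho(s)\ge\alpha$. Every tensor satisfies $u(\sigma)\le K\rho(\sigma_i)$ for each $i$.

For each source, generate regression rows as follows. With probability $1/2$, run the source, and if $b=1$ return its tuple with label $1$. In all other cases, return $k$ independent $\rho$-observations with label $0$. These rows satisfy Definition 2.1 with
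$$f_u=\frac{u}{u+(2-|u|)\rho^{\otimes k}}.$$
Calling the oracle at accuracy $\epsilon_0$ gives error at most $2\epsilon_0$ under $\rho^{\otimes k}$.

Suppose $v,v'$ split $s,s'$, and without loss of generality $v(s)v'(s')\ge\mu$. Then $s$, $s'$ and the fixed symbols of both fibers are heavy. The ratios $v/\rho$ and $v'/\rho$ lie in $[0,K]$, and their minor at $s,s'$ is at least $\mu$ in absolute value. So one of them, call it $r$, has $|r(s)-r(s')|\ge\alpha/2$. Along that fiber, $f_u=r/(r+\kappa)$ for a constant $\kappa\in[\alpha^{k-1},2]$. Its values at $s$ and $s'$ therefore differ by at least
$$11\Delta:=\frac{\alpha^k}{2(K+2)^2}.\tag{1}$$

Draw $k$ independent lists of $O(\alpha^{-1}\log(kS/\delta))$ observations from $\rho$. The first $k-1$ lists are *anchors*, and the last holds *exemplars*. The *signature* of $x$ records the value of every learned predictor, with $x$ in any coordinate and one anchor from each list in the other coordinates. The *true signature* uses $f_u$ instead, and depends only on $\phi(x)$. Call $x$ *accurate* if the two are within $\Delta$ in sup norm.

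Take $\epsilon_0$ and the oracle's failure probability to be sufficiently small inverse polynomials. By Markov's inequality and a union bound, with probability $1-\delta$:

- every list contains every heavy symbol;
- all exemplars are accurate;
- a fresh $\rho$-observation is inaccurate with probability at most $\alpha\mu/2$.

Choose a maximal set of exemplars whose signatures are pairwise more than $2\Delta$ apart. They have distinct symbols, so there are at most $S$ of them. Let $\psi(x)$ index the one nearest to $x$ in signature.

An accurate $x$ with a heavy symbol is within $4\Delta$ of its center, so its true signature is within $5\Delta$. By (1), accurate observations of a split pair never share a center. An observation of a given heavy symbol is inaccurate with probability at most $\mu/2$, which proves the claim. ∎

### B.2 Analysis of the Reduction

Set $\mu=1/(2k^2S^{4k}B^2)$ and start with an empty pool. Repeat the following for $S^2$ phases.

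1. Learn $\psi$ from the pool by Lemma B.1.
2. Run the blind learner $O(\log S)$ times, showing it $(y_h,\psi(x_h))$. Add its policies, composed with $\psi$, to the output list.
3. For each listed probe, enlarged so that $|I|=k$, and each $c\in\mathcal C^I$, add a source to the pool. The source runs the probe through this phase's $\psi$, except that it supplies the cells $c$ at steps $I$ of the first episode. It returns $x_I$ and the acceptance bit.

The procedure in step 3 is a source because it never inspects $x_I$. With probability at least $2/3$, Lemma B.1 and the blind learner's guarantee hold in every phase.

The set of split pairs only grows, so some phase adds no new pair. Let $W$ be that phase's channel. For all fibers $v,v'$ of the enlarged pool, and all $c,s,s'$,
$$W(c\mid s)W(c\mid s')\,|v(s)v'(s')-v(s')v'(s)|\le\mu.\tag{2}$$
For split pairs this follows from Lemma B.1, and for other pairs from the definition.

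For each cell $c$, consider the vectors $w=v\cdot W(c\mid\cdot)$. Let $w^\star$ have the largest mass, and set $q(\cdot\mid c)=w^\star/|w^\star|$, chosen arbitrarily if $w^\star=0$. By (2),
$$\big\|w-|w|\,q(\cdot\mid c)\big\|_1\le\min\big(S^2\mu/|w^\star|,\ 2|w^\star|\big)\le S\sqrt{2\mu}.\tag{3}$$

Fix a probe from this phase, and let $u_c$ be the tensors of its sources. Factoring the likelihood of a blurred run gives
$$t_c(\sigma):=\Pr[\text{accept},\,s_I=\sigma,\,c_I=c]=u_c(\sigma)\prod_{h\in I}W(c_h\mid\sigma_h).$$
Summing out coordinate $h$ and replacing it by $q(\cdot\mid c_h)$ is an $\ell_1$ contraction. By (3), it moves $t_c$ by at most $S^k\sqrt{2\mu}$. Applying this in all $k$ coordinates and summing over $c$ bounds the signal by $kS^{2k}\sqrt{2\mu}=1/B$.

Thus case 2 of Definition 2.4 fails in this phase, and the list contains an $\epsilon$-optimal policy. The pool has polynomial size, which gives the cost bound. ∎

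## Appendix C. Proof of Theorem 3.2

Fix $(M,W)$. Let $n=\lceil CBHS/\epsilon\rceil$ for a large constant $C$. The blind learner we construct does not depend on $M$ or $W$.

### C.1 The Instance and the Oracle

Let $\mathcal X=\mathcal C\times\{0,1\}^{3n}$, and draw a random injection $\iota:\mathcal C\times\mathcal S\times\{0,1\}^n\to\{0,1\}^{3n}$. The string $(c,\iota(c,s,i))$ is *valid*, with cell $c$ and symbol $s$. All other strings have cell $\bot$ and a fixed symbol. This defines $\phi$, and we take $\Phi=\{\phi\}$. To emit $s$, draw $c\sim W(\cdot\mid s)$ and a uniform $i$.

For an oracle call at accuracy $\epsilon'$, set
$$\beta=\epsilon'/(8S^k),\qquad \ell=\lceil n/\beta^2\rceil,\qquad L=4k^2H\ell^2.$$
A *pattern* specifies the cells of a row's $k$ strings, which of these strings are equal, and the exact strings in some *pinned* coordinates. The other coordinates are *free*. There are at most $P=(k(S+1))^k$ patterns with no pins.

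While more than an $\epsilon'/4$ fraction of the rows remain, consider the patterns that match at least a $1/(PL^j)$ fraction of the remaining rows, where $j$ is the number of pins. One exists with $j=0$. Choose one with $j$ maximal, and remove its rows as a *group* $G$. There are at most $4PL^k/\epsilon'$ groups. By maximality,
$$\text{no string fills a free coordinate in a }1/L\text{ fraction of a group.}\tag{4}$$

Let $\bar b_G$ be the mean label in $G$. The *list predictor* outputs $\bar b_G$ for the first matching pattern, and $0$ if none matches. An *alarm* occurs if, for some $G$ and $\sigma\in\mathcal S^k$,
$$\Big|\operatorname*{avg}_{i\in G}\,(b_i-\bar b_G)\,\mathbb 1[\text{row }i\text{ has symbols }\sigma]\Big|>\beta.$$
On an alarm, the oracle returns the least-squares predictor of the form $f\circ\phi$. Otherwise it returns the list predictor.

This oracle is valid. Without an alarm, every $f:\mathcal S^k\to[0,1]$ satisfies, within each group,
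$$\operatorname{avg}\big[(b-\bar b_G)^2-(b-f)^2\big]\le2\operatorname{avg}\,(b-\bar b_G)f\le2S^k\beta=\epsilon'/4.$$
So in both cases the empirical loss exceeds that of the Bayes predictor by at most $\epsilon'/2$. The possible outputs have log-covering number $\mathrm{poly}(n,1/\epsilon')$. Uniform convergence then gives $N_{\rm reg}(\epsilon',\delta')=(n/(\epsilon'\delta'))^{O(1)}$.

The reduction's cost is therefore at most $T=n^{p'}$, for an integer $p'\ge k$ depending only on $k$ and $p$. We may assume it plays exactly $T$ episodes.

### C.2 The Blind Simulation

The procedure $\mathtt{Sim}$ runs the reduction on $(M,W)$. It presents each cell $c$ as $(c,u)$ for a new random string $u$, treats exactly the presented strings as valid, and answers every call with the list predictor. It converts output policies to blind policies in the same way. Each presented string has a true symbol, unknown to $\mathtt{Sim}$, so alarms are still defined.

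Sampling $\iota$ lazily couples $\mathtt{Sim}$ with the real execution until the first alarm. The coupling fails only if a string repeats or is guessed, which has probability $\mathrm{poly}(T)2^{-n}$.

For the analysis, extend the coupling by $\mathrm{poly}(T/\epsilon)$ episodes of each listed policy. By Hoeffding's inequality, with probability $0.95$ all average payoffs are within $\epsilon/2$ of their means, in both executions. Hence
$$\Pr[\mathtt{Sim}\text{ lists a }2\epsilon\text{-optimal policy}]\ge0.6-\Pr[\text{alarm}].\tag{5}$$

### C.3 Extracting Probes

**Lemma C.1.** *Let $r=4p'+2$. From one run of $\mathtt{Sim}$ one can efficiently construct $Q=\mathrm{poly}(T)$ probes whose total signal $\Sigma(q)$ satisfies, for every completion $q$,*
$$\Pr[\text{alarm}]\le0.05+(2T)^{r+1}\,\mathbb E\,\Sigma(q).$$

**Proof.** *Reduction to a moment.* By *resampling* we mean replacing the symbols of presented strings by independent draws from $q(\cdot\mid\text{cell})$, leaving the run unchanged.

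Fix a group $G$ and $\sigma\in\mathcal S^k$. Let $\chi_i$ indicate that the free coordinates of row $i$ have the symbols prescribed by $\sigma$. Its mean $q_G$ under resampling is the same for every row of $G$. Put
$$Z_i=(b_i-\bar b_G)(\chi_i-q_G).$$
Pinned symbols are constant on $G$, and the weights $b_i-\bar b_G$ sum to zero. So an alarm implies $|\operatorname{avg}_GZ_i|>\beta$ for some $\sigma$ and some group with a free coordinate. We consider only such groups. By (4), they have more than $L$ rows, so $1/\beta\le T$.

Draw $\ell$ rows of $G$ with replacement, and let $\hat Z$ be their average value of $Z_i$. Call the draws *disjoint* if no episode supplies free strings to two of them. By (4), disjointness fails with probability at most $\ell^2k^2H/L=1/4$. By Chebyshev's inequality, $\hat Z$ is more than $\beta/2$ from the group average with probability at most $1/4$. Since $r$ is even,
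$$\Pr[\text{alarm}]\le2\sum_{G,\sigma}\mathbb E\big[\mathbb 1[\text{disjoint}]\,(2\hat Z/\beta)^r\big].\tag{6}$$
Here the groups of the whole run are numbered $1,\dots,T$, and missing groups contribute zero.

After resampling, disjoint draws give independent centered variables, each with range at most $1$. The sub-Gaussian bound $\mathbb E\hat Z^r\le(r/\ell)^{r/2}$ then bounds the right side of (6) by $2T^2(4r/n)^{r/2}$. This is at most $0.05$ for large $C$. It remains to bound the effect of resampling.

*The probes.* Choose $r$ of the $\ell$ draws independently and uniformly. The product of their $Z_i$ has mean $\hat Z^r$. Their *descriptor* $D$ marks each of their $rk$ coordinates as pinned, as invalid, or by the episode, step and cell of its string. Define
$$\omega=\mathbb 1[\text{disjoint}]\,(\beta T)^{-r}\prod_i(b_i-\bar b_G)\in[-1,1],$$
where the product is over the chosen rows. Each term of (6) equals $(2T)^r\,\mathbb E[\omega\Gamma]$, with $\Gamma=\prod_i(\chi_i-q_G)$. For fixed $q$ and $\sigma$, the factor $\Gamma\in[-1,1]$ depends only on $D$ and the symbols at its positions. If $\omega\ne0$, then $D$ has at most $k$ positions in any episode.

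Create a probe for each group number, each such $D$, each episode $j$ appearing in $D$, and each sign. The probe resumes $\mathtt{Sim}$ from its saved state just before episode $j$, finishes the run, and performs the subsampling. It accepts with probability
$$\mathbb 1[\text{the descriptor is }D]\cdot\max(\pm\omega,0).$$
Its set $I$ consists of the steps of $D$ in episode $j$. These probes do not depend on $q$, and there are at most $2Trk(THS+2)^{rk}$ of them.

*A hybrid argument.* Fix the group number, $\sigma$ and $D$. Resample one episode at a time, from last to first. At episode $j$, average over the resampled later symbols, whose cells are fixed by $D$. Condition on everything before episode $j$, including its true symbols.

Now $\Gamma$ is a fixed function of $s_I$, bounded by $1$. The change in $\mathbb E[\mathbb 1_D\,\omega\Gamma]$ is therefore at most the expected sum of the signals of the two probes for $(D,j)$. Summing, resampling changes the right side of (6) by at most $2S^k(2T)^r\,\mathbb E\Sigma(q)$. Finally, $S^k\le T$. ∎

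**Proof of Theorem 3.2.** Let $\eta=0.05/(2T)^{r+1}$. The blind learner runs $\mathtt{Sim}$ independently $\mathrm{poly}(S,Q,1/\eta)$ times, and lists all resulting policies and probes.

Suppose some $q$ has $\mathbb E\Sigma(q)\le\eta$. By (5) and Lemma C.1, each run lists a $2\epsilon$-optimal policy with probability at least $1/2$.

Otherwise, fix any $q$. Since $\Sigma(q)\le2Q$, each run produces a probe with signal above $\eta/(2Q)$ with probability at least $\eta/(4Q)$. Take a net of completions of radius $\eta/(4kQ)$, which has log-size $O(S^2\log(Q/\eta))$. With probability at least $2/3$, such a probe is found for every net point. Then every completion has a listed probe with signal above $\eta/(4Q)$. ∎

## Appendix D. Proof of Theorem 4.2

### D.1 Upper Bound

Let $\tau=\min(1,1/(2\mathfrak d))$. Let $\Theta$ be the product of an $\eta$-cover of $\mathcal M$ with nets of channels and completions, each of row-wise $\ell_1$ radius $\eta/H$. Rounding a triple to $\Theta$ changes one-episode laws by at most $2\eta$ in TV, one-episode signals by at most $9\eta$, and suboptimality by at most $3\eta$.

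While hypotheses remain in $\Theta$, let $\nu$ be uniform on them. Choose $\pi,\pi',\mathsf P$ for which the three terms in Definition 4.1 sum to at least $\tau$. List $\pi$ and $\mathsf P$, and sample episodes from $\pi'$. Delete $\theta$ if any of the following holds:

1. $\pi$ is $\epsilon$-optimal for $\theta$;
2. $P_\theta^{\pi'}$ differs from the empirical frequency by more than $\tau/8$ on some set $\{P^{\pi'}_{\theta'}>P^{\pi'}_{\theta''}\}$ with $\theta',\theta''\in\Theta$, as in [Yat85];
3. $\mathrm{sig}(\mathsf P;\theta)>\tau/4$.

Under $\pi'$, any two survivors are within $\tau/4$ in TV. So if a fraction $f$ is deleted, then
$$\tau\le f+(\tau/4+2f)+(\tau/4+2f),$$
which gives $f\ge\tau/10$. All hypotheses are deleted within $O(\tau^{-1}\log|\Theta|)$ rounds. With polynomially many samples, all frequencies are accurate to $\tau/16$ with probability at least $2/3$.

Suppose this holds, and that some $q$ gives every listed probe signal at most $\tau/8$ on the true $(M,W)$. Then the rounding of $(M,W,q)$ is never deleted by rule 2 or 3. It is deleted by rule 1, so some listed policy is $2\epsilon$-optimal. We have constructed a blind learner, and Theorem 3.1 applies. ∎

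### D.2 Lower Bound

Theorem 3.2 gives a blind learner for $(\mathcal M,\epsilon)$ of query cost $B'=\mathrm{poly}(B,H,S,1/\epsilon)$. Fix $\nu$, write $a=\mathrm{adv}(\nu)$, and draw $\theta\sim\nu$.

In a *null run*, each episode is drawn from $P_\nu^\pi$, so the run is independent of $\theta$. By the chain rule for TV, its expected distance from the real run is at most $B'a$.

Consider a fixed probe with at most $B'$ episodes. Replacing all but its first episode by null episodes changes its law by at most $2B'a$ in expected TV. This also holds jointly with the first episode's symbols, whose law given the blurred transcript is unchanged. The result is a one-episode probe. So the original probe has expected signal at most $9B'a$.

A null run therefore lists an $\epsilon$-optimal policy with probability at most $B'a$. By Markov's inequality, it lists a probe with signal above $1/B'$ with probability at most $9B'^3a$. The learner's guarantee gives $2/3\le11B'^3a$, and hence $\mathfrak d\le17B'^3$. ∎

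## Appendix E. Proof of Theorem 5.1

Point-mass priors give $\mathrm{mar}(M,\epsilon)\ge1/\mathfrak d_1(\{M\},\epsilon)$, so part 2 follows from Theorem 4.2. For part 1, we construct a polynomial-time blind learner and apply Theorem 3.1.

**Algorithm.** Write $\bar o_h=(y_h,c_h)$, and set $\zeta=\min(\tau,\epsilon)/100$ and $\alpha=\zeta/(6HS)$. We maintain a set of *known* pairs $(h,\bar o)$ with $h<H$, initially empty. Each has a roll-in policy that reaches it with probability at least $\alpha$.

Let $\bar P_h(\cdot\mid\bar o,a)$ be the law of $\bar o_{h+1}$ when we follow this roll-in, see $\bar o$ and play $a$. Together with the law of $\bar o_1$, these laws define a tabular MDP $\bar M$. Its episodes *stop* at the first unknown pair with $h<H$. Repeat the following.

1. Estimate $\bar M$ to within $\zeta$ in TV under all policies.
2. Compute the policy maximizing the stopping probability in the estimate.
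3. Run it, and estimate its probability of visiting each pair to within $\alpha$.
4. Make known every unknown pair with estimate at least $2\alpha$, using this policy as roll-in. If there is none, terminate.

There are at most $2HS$ rounds. Polynomially many episodes make all estimates accurate with probability at least $2/3$. List the optimal policy of the final estimate, and the following probes:

- for each $\bar o$, accept if $\bar o_1=\bar o$, with $I=\{1\}$;
- for each known $(h,\bar o)$, action $a$ and output $\bar o'$, follow the roll-in, play $a$, and accept if $(\bar o_h,\bar o_{h+1})=(\bar o,\bar o')$, once with $I=\{h\}$ and once with $I=\{h+1\}$.

**Analysis.** Let $\xi=\zeta/(8H^2)$. We may assume that some $q$ gives all listed probes signal at most $\alpha\xi/(2S)$, since otherwise the learner succeeds by case 2.

Condition on reaching a known pair under its roll-in and playing $a$. Summing the signals over $\bar o'$ gives, to within $\xi$ in $\ell_1$,
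$$\mathrm{Law}(s_h,\bar o_{h+1})\approx q(s_h\mid c_h)\,\bar P_h(\bar o_{h+1}\mid\bar o,a),\tag{7}$$
$$\mathrm{Law}(\bar o_{h+1},s_{h+1})\approx\bar P_h(\bar o_{h+1}\mid\bar o,a)\,q(s_{h+1}\mid c_{h+1}).\tag{8}$$
By (7), the law of $s_h$ is within $\xi$ of $q(\cdot\mid c_h)$. Since $M$ is Markov, both relations hold to within $2\xi$ when $s_h$ is drawn exactly from $q(\cdot\mid c_h)$.

Fix any blind policy. By induction using (8), the stopped blurred history together with $s_h$ is within $2h\xi$ in $\ell_1$ of a history from $\bar M$ together with a draw from $q(\cdot\mid c_h)$. Combining this with (7) gives
$$\mathbb E\Big[\mathbb 1[\text{not stopped}]\,\big\|\mathrm{Law}(\bar o_{h+1}\mid y_h,s_h,a_h)-\bar P_h(\cdot\mid\bar o_h,a_h)\big\|_1\Big]\le6H\xi.$$

Apply the first bound at step $t$, and the second at every $h\ge t$. The whole stopped trajectory together with $s_t$ is then within $8H^2\xi=\zeta$ of an *ideal law*. In the ideal law, the trajectory comes from $\bar M$, and $s_t$ is a fresh draw from $q(\cdot\mid c_t)$.

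At termination, the last policy tried stops with probability at most $6HS\alpha=\zeta$. So every policy stops with probability at most $3\zeta$ in the estimate, and at most $5\zeta$ in $(M,W)$. This has two consequences.

First, the listed policy is within $14\zeta\le\epsilon$ of the best blind policy. Second, every one-episode $1$-probe has signal at most $10\zeta+4\zeta<\tau$, because its signal under the ideal law is zero. By the margin assumption, some blind policy is $\epsilon$-optimal. The listed policy is therefore $2\epsilon$-optimal. ∎

## Appendix F. Proofs from Section 6

### F.1 Upper Bound in Theorem 6.1

Let $H_0=H-m+1$. For $h<H_0$, define $U_h$ like $K_h$ but with $m+1$ outputs. Let $U_{H_0}=K_{H_0}$.

Let $M$ be revealing, with initial law $b_1$. Let $\tilde M$ be any POMDP with the same outputs and actions, and mark its objects with tildes. Define the seminorm
$$N_h(b)=\min_v\|\tilde U_hb-U_hv\|_1.$$
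For a policy $\pi$ and a history $\omega$ ending at $a_{h-1}$, let $\tilde b(\omega)$ be the vector $z\mapsto\Pr^{\tilde M,\pi}[\omega,\,z_h=z]$.

**Lemma F.1.** *The $\ell_1$ distance between the output laws of $M$ and $\tilde M$ under $\pi$ is at most*
$$\frac{2d}{\gamma}\Big(\|\tilde K_1\tilde b_1-K_1b_1\|_1+\sum_{h\le H_0}\sum_\omega N_h(\tilde b(\omega))\Big).$$

**Proof.** Applying Hahn–Banach to each coordinate gives a left inverse $K_h^+$ with $\ell_1$ operator norm at most $d/\gamma$. Let $\mu_h$ be the signed measure that follows $\tilde M$ to a history $\omega$, and then follows $M$ from the signed state $K_h^+\tilde K_h\tilde b(\omega)$. Running $M$ forward is an $\ell_1$ contraction. So $\mu_1$ is within $(d/\gamma)\|\tilde K_1\tilde b_1-K_1b_1\|_1$ of the law of $M$.

Fix $\omega$, let $b=\tilde b(\omega)$, and let $v$ attain $N_h(b)$. We compare each hybrid, restricted to $\omega$, with the continuation of $M$ from $v$.

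The map $K_h$ is a marginal of $U_h$, so $\|K_h^+\tilde K_hb-v\|_1\le(d/\gamma)N_h(b)$. Thus $\mu_h$ is within $(d/\gamma)N_h(b)$ of this continuation.

For $h<H_0$, the blocks of $U_h$ are $K_{h+1}G_h(o,a)$, where $G_h(o,a)$ emits $o$ and then transitions under $a$. Applying $K_{h+1}^+$ to each block shows that $\mu_{h+1}$ is also within $(d/\gamma)N_h(b)$ of the continuation. For $h=H_0$, the law of $\tilde M$ itself is within $N_h(b)$ of it. Summing over $\omega$ and $h$ proves the lemma. ∎

**Proof of Theorem 6.1(1).** Fix a prior $\nu$, and let $a=\mathrm{adv}(\nu)$ for $k=m+1$. Draw $\theta^\star,\theta_1,\dots,\theta_n$ independently from $\nu$, with $n=8dH$. Let $\pi_i$ be optimal for $M_i$. Let $\bar\pi_i$ be the blind policy that draws symbols from $q_i(\cdot\mid c_h)$ and follows $\pi_i$.

Let $\tilde M$ be the blurred model of $\theta^\star$, with each cell replaced by a draw from $q_1$. This is a POMDP, and the value of $\pi_1$ in it equals the value of $\bar\pi_1$ in $\theta^\star$. We apply Lemma F.1 to $M_1$, $\tilde M$ and $\pi_1$.

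*Choosing probes independently of $\theta_1$.* Fix $h$. Let $\mathcal Z_i\subset\mathbb R^d$ consist of the vectors $\mathbb E^{\theta^\star,\bar\pi_i}[g\,e_{z_h}]$, where $g$ is a $[-1,1]$-valued function of the blurred history before step $h$. Choose a maximum-volume basis $(v_j)$ from $\bigcup_{i\ge2}\mathcal Z_i$, without reference to $\theta_1$.

A maximum-volume basis of $\bigcup_{i\ge1}\mathcal Z_i$ uses at most $d$ of the sets. By exchangeability, with probability at least $1-d/n$, removing $\mathcal Z_1$ changes neither the span nor the maximum volume. Let $\mathcal E$ be the event that this holds for all $h$, so that $\Pr[\mathcal E]\ge7/8$.

On $\mathcal E$, Cramer's rule shows that every vector in $\mathcal Z_1$ has coefficients in $[-1,1]$ in the basis $(v_j)$; this is the spanner argument of [AK08]. For a blurred history $\bar\omega$, let $b^\star(\bar\omega)$ be the vector $z\mapsto\Pr^{\theta^\star,\bar\pi_1}[\bar\omega,\,z_h=z]$. Taking $g$ to be the sign of the $j$-th coefficient of $b^\star(\bar\omega)$ shows that these coefficients have absolute sum at most $1$ over $\bar\omega$. Also $\tilde b(\omega)=\sum_{\bar\omega}\Pr[\omega\mid\bar\omega]\,b^\star(\bar\omega)$. Hence
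$$\sum_\omega N_h(\tilde b(\omega))\le\sum_{\bar\omega}N_h(b^\star(\bar\omega))\le\sum_jN_h(v_j).$$

*Bounding each term.* Suppose $v_j$ comes from $(\bar\pi_i,g)$ with $i\ge2$. Let $v'$ be the same expectation under $\theta_1$. Fix the actions in the window starting at step $h$. For visible outputs $\mathbf y$ and symbols $\sigma$ on this window, the entries of $\tilde U_hv_j$ and $U_hv'$ are
$$\mathbb E^{\theta^\star}\Big[g\,\mathbb 1[y=\mathbf y]\prod_tq_1(\sigma_t\mid c_t)\Big]\qquad\text{and}\qquad\mathbb E^{\theta_1}\big[g\,\mathbb 1[y=\mathbf y]\,\mathbb 1[s=\sigma]\big].$$

Replacing $\theta^\star$ by $\theta_1$ in the first expression costs, in $\ell_1$, at most twice the TV distance between their blurred laws. For each fixed $i\ge2$ this distance has mean at most $2a$, and we sum over the possible $i$.

The remaining difference is at most the total signal of $2Y^{m+1}$ probes, one for each $\mathbf y$ and each sign of $g$. These probes are independent of $\theta_1$, so each has mean signal at most $a$. Therefore
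$$\mathbb E\,N_h(v_j)\le A^m(4n+2Y^{m+1})\,a.$$
The same calculation with $g=1$ bounds the initial term in Lemma F.1.

*Conclusion.* The distance in Lemma F.1, multiplied by $\mathbb 1_{\mathcal E}$, has mean at most $\Lambda a$, where $\Lambda=O(d^3H^2A^mY^{m+1}/\gamma)$. Suppose $\Lambda a\le\epsilon/8$. Then with probability at least $3/4$, the value of $\bar\pi_1$ in $\theta^\star$ is at least $V^\star(M_1)-\epsilon$. By symmetry, $V^\star(M_1)\ge V^\star(M^\star)$ with probability at least $1/2$.

So $\bar\pi_1$ is $\epsilon$-optimal for the independent draw $\theta^\star$ with probability at least $1/4$, and $a\ge1/4$. In all cases, $a\ge\min(1/4,\epsilon/(8\Lambda))$. Discretizing the transition and emission matrices gives a polynomial log-covering number, so Theorem 4.2 applies. ∎

### F.2 Lower Bound in Theorem 6.1

Let $\lambda_1,b_1,\dots,b_H$ be independent fair bits, and set
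$$\lambda_{h+1}=\lambda_h\,\mathbb 1[a_h=b_h].$$
The payoff is $y_H=\lambda_H$, and all earlier $y_h$ are zero. Each symbol will include $b_h$, so $V^\star=1/2$. The channel will reveal at most the step. Blind actions are then independent of these bits. Given the actions, $\Pr[\lambda_h=1]=2^{-h}$, so no blind policy is $1/4$-optimal.

*The case $m=1$.* Take $s_h=(h,\lambda_h,b_h)$, and let $W$ reveal only $h$. This is an MDP. Given the actions, $s_h$ has a fixed law, which we take as $q(\cdot\mid h)$.

*The case $m\ge2$.* Define a secret bit $\zeta_h$. It equals $1$ if $\lambda_h=1$, and otherwise is a fresh Bernoulli draw with mean $(1/2-2^{-h})/(1-2^{-h})$. Given blind actions, $\zeta_h$ is fair. For $h\le0$, let $\zeta_h$ be an independent fair bit.

Split each $\zeta_h$ into $m$ shares, uniform subject to having XOR $\zeta_h$. Release one share at each of the steps $h,\dots,h+m-1$. The symbol $s_h$ consists of $b_h$ and the $m$ shares released at step $h$.

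The hidden state holds $\lambda_h$, $s_h$, and the XOR of the unreleased shares of each of $\zeta_{h-1},\dots,\zeta_{h-m+2}$. The first share of $\zeta_h$ is independent of $\zeta_h$, so this secret can be drawn during the next transition. This gives a POMDP with at most $4^m$ states.

The window $s_{h:h+m-1}$ determines $\zeta_h$ and every component of the state except $\lambda_h$. The map from the law of $\lambda_h$ to that of $\zeta_h$ is
$$(v_1,v_0)\mapsto\big(v_1+tv_0,\ (1-t)v_0\big),\qquad t\le1/2.$$
Its inverse has $\ell_1$ norm at most $3$, so the POMDP is $(m,1/3)$-revealing.

Let $W$ be constant and $q$ uniform. Any $m$ symbols are jointly uniform given the actions. To see this, note that incomplete sets of shares are independent uniform bits. A complete set appears only when the steps are $h,\dots,h+m-1$. It then reveals just $\zeta_h$, which is fair and independent of $b_h,b_{h+1},\dots$.

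In both cases, a one-episode $m$-probe that ignores $y_H$ has signal zero. Seeing $y_H$ adds at most $2\Pr[y_H=1]=2^{1-H}$. The point mass on $(M,W,q)$ therefore has $\mathrm{adv}\le2^{1-H}$. Theorem 4.2 completes the proof. ∎

### F.3 Proof of Corollary 6.2

Use the MDP from the case $m=1$, and regard a session as one episode of horizon $Q+1$. An action names an earlier observation and an action of the MDP; illegal choices default to the initial observation. The payoff is $1$ if any reward is seen. The optimal value is $1/2$, so a $1/8$-optimal policy for the MDP is also $1/8$-optimal here.

Let $W$ reveal only the depth of each state, and take $q$ as before. Consider a blind session in which all rewards are displayed as zero. Its tree of actions is independent of the latent bits. Each symbol at depth $h$ then has law $q(\cdot\mid h)$ given the view, so every one-episode $1$-probe has signal zero.

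This session differs from the real one with probability at most $Q2^{-H}$. Blind policies thus have value at most $Q2^{-H}$, and signals are at most $4Q2^{-H}$. Either $Q\ge2^{H-2}$, or the session model has $\mathfrak d_1\ge2^{H-2}/Q$ at accuracy $1/4$. In the latter case, Theorem 4.2 gives $\mathrm{poly}(B,Q)\ge2^H$. ∎
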